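\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Oc}{\mathcal O}
\newcommand{\Wc}{\mathcal W}
\newcommand{\Jc}{\mathcal J}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\len}{\operatorname{len}}
\newcommand{\dist}{\operatorname{dist}_\infty}
\newcommand{\done}{\hfill$\blacksquare$}
\allowdisplaybreaks

\begin{document}

\title{Encrypted Control of Noisy Unstable Linear Systems with Predetermined Quantization Gains: Boundedness in Probability and an Exact Tail Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies encrypted control, with a fixed plaintext modulus and predetermined quantization gains, of an exponentially unstable linear continuous-time plant driven by Gaussian noise. Known finite-alphabet stabilizers for such plants adapt their range to the signals. We show that adaptation is not needed to keep the state bounded in probability. If the sampled plant is controllable and observable and the modulus exceeds an explicit bound, one deterministic gain sequence, shared by the sensor and the actuator, is enough. Under fast sampling the modulus can be $3$. We also determine the attainable tails. For a regular concave function $\kappa$, a time-uniform bound $\Pb(\|x(t)\|>R)=O(R^{-\exp(-\kappa(\log\log R))})$ is attainable if and only if $\int^\infty\kappa(s)^{-2}ds<\infty$. Necessity assumes that the noise excites an unstable mode, and it covers every causal controller whose inputs come from predetermined sets of bounded size. The stabilizing controller is nonlinear and relies on fully homomorphic encryption. Its computational cost is not bounded here.
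\end{abstract}

\section{Introduction}
A controller hosted in the cloud exposes the signals of the plant to whoever runs the server. Homomorphic encryption removes this exposure by letting the server compute on ciphertexts \cite{kogiso,kim}. Plaintexts are integers modulo $q$, so each measurement is multiplied by a quantization gain and rounded, and each decrypted command is divided by a gain. With a fixed modulus, the gain sets both the resolution and the range of the loop.

The gains can be selected in two ways. In \cite{teranishi} they are recomputed from the signals at every step. Nguyen, Nguyen, Lee and Ahn \cite{nguyen} proposed, for continuous-time plants, to fix the whole gain sequence in advance. The sensor and the actuator then need only a common clock, and the gains reveal nothing about the trajectory. The stability criteria of \cite{nguyen} concern a noise-free plant and model encryption as rounding, without reduction modulo $q$. Feng and Kim \cite{feng} combined predetermined gains with a finite modulus for noise-free plants with a known bound on the initial state.

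Unbounded noise is a serious obstacle to this approach. Nair and Evans \cite{nair} showed that a time-invariant finite quantizer cannot stabilize an unstable plant under such noise: the state eventually leaves the range and cannot be recovered. This is commonly taken to mean that the quantizer must zoom in response to the signals, as in \cite{brockett}. The fixed-rate stabilizers of \cite{yuksel,johnston}, the optimal-alphabet scheme of \cite{kostina}, and the recent input-to-state stabilizer of \cite{zamani} all do so. Non-adaptive designs are known for Lyapunov stable plants \cite{chatterjee}, and on the sensor side when the disturbance is bounded and the actuator has unlimited range \cite{sahai}. To our knowledge, no published scheme keeps an exponentially unstable Gaussian plant bounded in probability with inputs drawn from predetermined sets of bounded size.

Time-sharing among static quantizers does not solve the problem. Gaussian noise escapes every range, so infinitely many ranges must be served, and a static quantizer needs the full data rate of the plant to hold the state in its range. This paper overcomes the difficulty and finds the exact price. Its contributions are as follows.
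\begin{itemize}
\item[1)] For a controllable and observable sampled plant with $n$ states and $m$ inputs, we construct an observer-based scheme with predetermined gains that keeps the state bounded in probability (Theorem~\ref{thm:suff}). It exists whenever $q>2e^{n(m+1)hH(A)}$, where $h$ is the sampling interval and $H(A)$ is the sum of the positive real parts of the eigenvalues. Reduction modulo $q$ is part of the model.
\item[2)] When the noise also excites an unstable mode, we characterize the attainable regular tail bounds by an integral test (Theorems~\ref{thm:nec} and~\ref{thm:main}). The test does not involve the plant, the noise level, $h$ or $q$. For example, the tail $R^{-\exp(-(\log\log R)^\gamma)}$, $0\le\gamma<1$, is attainable exactly when $\gamma>1/2$. The converse applies to all predetermined input sets of bounded size.
\item[3)] We identify the mechanism behind both results. If overflows occupy a fraction $1/K$ of a time window, at unknown positions, a predetermined fraction $O(1/\log K)$ of the actuation instants suffices to cancel them (Lemma~\ref{lem:window}). Infinitely many ranges therefore fit into one schedule. A sumset count gives the corresponding lower bound (Lemma~\ref{lem:count}).
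\end{itemize}
These are existence and impossibility results. The controller is nonlinear and uses the whole measurement history, and we do not claim a real-time implementation.

Several ingredients have earlier sources. The use of Walsh characters in Lemma~\ref{lem:sparse} follows the coin-weighing constructions of \cite{lindstrom,cantor} and the threshold gates of \cite{hastad}, and its second step is Pinsker's concentrator argument \cite{pinsker}. Moulton \cite{moulton} studied geometric progressions as subset sums of few numbers, including counting lower bounds. Our observer adapts random binning and tree codes \cite{sahai,schulman}. The separation of noise into increasingly sparse levels goes back to G\'acs \cite{gacs}.

\textbf{Notations:} $\Z_q$ is the set of integers in $[-q/2,q/2)$, and reduction modulo $q$ maps into it. The symbol $\lfloor\cdot\rceil$ denotes entrywise rounding. The norm $\|\cdot\|$ is Euclidean or induced, $\dist$ is distance in the maximum norm, and $|S|$ is the size of a set. Intervals of time indices consist of integers. Logarithms are natural unless a base is shown. The letter $c$ denotes positive constants that may change from line to line.

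\section{Preliminaries}

\subsection{Sampled-data plant}
Consider
\begin{equation}
dx=(Ax+Bu)\,dt+d\mathsf w,\qquad y(t_k)=Cx(t_k)+v_k, \label{plant}
\end{equation}
with $x\in\R^n$, $u\in\R^m$, $y\in\R^r$ and $t_k=kh$. Here $\mathsf w$ is a Wiener process with constant covariance, the $v_k$ are i.i.d.\ Gaussian, and $x(0)$ is Gaussian. The three are independent, and their covariances may be singular. With $u(t)=u_k$ on $[t_k,t_{k+1})$ and $x_k=x(t_k)$,
\begin{equation}
x_{k+1}=A_dx_k+B_du_k+w_k, \label{disc}
\end{equation}
where $A_d=e^{Ah}$, $B_d=\int_0^he^{A\tau}B\,d\tau$, and the $w_k$ are i.i.d.\ centered Gaussian. Let $H(A)$ be the sum of $\max(0,\operatorname{Re}\lambda)$ over the eigenvalues $\lambda$ of $A$, counted with multiplicity.

\begin{Assumption}\label{as:rate}
The pair $(A_d,B_d)$ is controllable, $(C,A_d)$ is observable, and
\begin{equation}
q>2\exp\big(n(m+1)hH(A)\big). \label{rate}
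\end{equation}
\end{Assumption}

\begin{Assumption}\label{as:unstable}
The matrix $A$ has an eigenvalue with positive real part and a corresponding unit left eigenvector $\zeta\in\mathbb C^n$ such that $\zeta^\top w_k$ is not almost surely zero.
\end{Assumption}

The first assumption is used only for sufficiency, and the second only for necessity. If $(A,B,C)$ is minimal, Assumption~\ref{as:rate} holds with $q=3$ for all small $h$.

\subsection{Encryption and quantization}
\begin{Definition}\label{def:scheme}
A \emph{predetermined scheme} with modulus $q$ consists of deterministic gains $\Lambda_k>0$ and maps $\pi_k:(\Z_q^r)^{k+1}\to\Z_q^m$, which close the loop by
\begin{equation}
\begin{aligned}
\mathsf y_k&=\lfloor\Lambda_ky(t_k)\rceil\bmod q,\\
\mathsf u_k&=\pi_k(\mathsf y_0,\dots,\mathsf y_k),\qquad u_k=\mathsf u_k/\Lambda_k .
\end{aligned}\label{scheme}
\end{equation}
\end{Definition}

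The measurement and the input are scaled as in \cite{nguyen}, with the static gain of that paper absorbed into $\Lambda_k$. The sensor encrypts $\mathsf y_k$ and the actuator decrypts $\mathsf u_k$. Since $\pi_k$ is a map between finite sets, it can be evaluated under fully homomorphic encryption \cite{gentry,gsw}. We assume correct decryption and neglect computation time, so \eqref{scheme} describes the encrypted loop exactly.

\subsection{Tail functions and a combinatorial lemma}
\begin{Definition}
A function $\kappa:[0,\infty)\to(0,\infty)$ is \emph{regular} if it is concave, nondecreasing and $1$-Lipschitz, and $\kappa(s)=o(s)$. For $N\ge1$ and $R\ge0$, put
\begin{gather*}
\psi(N)=Ne^{-\kappa(\log N)},\qquad \Psi_\kappa(R)=e^{\psi(\log\max(R,e))},\\
\Jc(\kappa)=\int_1^\infty\frac{ds}{\kappa(s)^2}.
\end{gather*}
\end{Definition}

Thus $\Psi_\kappa(R)=R^{\exp(-\kappa(\log\log R))}$ for $R\ge e$. The functions $\psi$ and $\Psi_\kappa$ are continuous and nondecreasing, $\psi(N)=N^{1-o(1)}$, and $\Psi_\kappa(R)\le\max(R,e)$. For $c\ge1$,
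\begin{equation}
\kappa(cs)\le c\kappa(s),\qquad \psi(cN)\le c\psi(N). \label{doubling}
\end{equation}

The next lemma produces every sufficiently sparse integer vector from ternary coefficients. The number of coefficients does not grow with the size of the entries.

\begin{Lemma}\label{lem:sparse}
There is $p_0$ such that, for all integers $p\ge p_0$ and $P\ge1$, some matrix $M\in[-1,1]^{P\times d}$ with $d\le12P$ has the following property. Every $D\in\Z^P$ with $\|D\|_\infty\le2^p$ and at most $2^{-9p}P$ nonzero entries equals $Mb$ for some $b\in\{-1,0,1\}^d$.
\end{Lemma}
\textit{Proof:} See Appendix A.

\section{Proposed Encrypted Observer-based Control}\label{sec:design}
Throughout this section, Assumption~\ref{as:rate} holds and $\kappa$ is regular with $\Jc(\kappa)<\infty$. We first group the sampling instants into frames. We then design an observer, and finally a controller that distributes the innovations of the observer over infinitely many layers.

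\subsection{Sampled-data formulation over frames}
A frame consists of $n_0=n(m+1)$ consecutive steps. Put $X_j=x_{jn_0}$ and $F=A_d^{n_0}$. In the first $n$ steps of frame $j$, set $\mathsf u_k=0$ and $\Lambda_k=\lambda_j$, where $\lambda_j$ is chosen below. In the remaining steps, each input channel in turn is used alone for $n$ steps.

The reachable subspace of each channel is invariant under the invertible matrix $A_d$, and these subspaces span $\R^n$. Hence the map from the $nm$ scalar inputs to their effect on $X_{j+1}$ is onto. Fix a linear right inverse. For a predetermined vector $g_j\in\R^n$, it gives scalar inputs $\bar u_k$. Set $\Lambda_k=1/|\bar u_k|$ and send $a_j\operatorname{sgn}\bar u_k$ on the channel in use. If $\bar u_k=0$, set $\Lambda_k=1$ and send $0$. The effect on $X_{j+1}$ is $a_jg_j$, where the controller chooses the integer
\[
a_j\in[-Q,Q],\qquad Q=\lfloor(q-1)/2\rfloor\ge1 .
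\]
We obtain, for $j\ge0$,
\begin{equation}
\begin{aligned}
X_j&=FX_{j-1}+a_{j-1}g_{j-1}+W_j,\\
Y_j&=\lfloor\lambda_j(\Oc X_j+V_j)\rceil\bmod q,
\end{aligned}\label{frame}
\end{equation}
with $X_{-1}=a_{-1}g_{-1}=0$ and $W_0=x(0)$. Here $Y_j$ stacks the first $n$ measurements of the frame, and the observability matrix $\Oc$ is injective. The symbol $a_j$ may depend on $Y_0,\dots,Y_j$.

The vectors $\eta_j=(W_j,V_j)$ are Gaussian and have a common law for $j\ge1$. Those with even indices are independent, as are those with odd indices. Define
\[
\wt(\eta)=\lceil\log\max(1,\|\eta\|)\rceil,\qquad \Sigma(S)=\sum_{j\in S,\,j\ge0}\wt(\eta_j).
\]

The design below does not use the noise laws. At the end, all gains are divided by a large constant $\sigma$. This amounts to running the design on $x/\sigma$, with noise $\eta_j/\sigma$, and we work in these units. For each $\theta>0$, dominated convergence gives $\sup_j\E e^{2\theta\wt(\eta_j)}\to1$ as $\sigma\to\infty$. Apply the Cauchy--Schwarz inequality to the even and odd indices. For all large $\sigma$, this gives
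\begin{equation}
\E e^{\theta\Sigma(S)}\le2^{|S|}\quad\text{for every finite }S\subset\Z. \label{mgf}
\end{equation}

Choose coordinates in which $F$ has real Jordan form with small nilpotent part. Then $F=\operatorname{diag}(F_u,F_c)$, where either block may be absent, and for some $\beta>0$,
\begin{equation}
\|F_u^{-1}\|\le e^{-2\beta},\qquad \|F_c^t\|\le c(1+t)^n. \label{split}
\end{equation}
Let $\mu_i$ be the larger of $1$ and the modulus of the eigenvalue belonging to coordinate $i$. For $L\ge1$ and $0\le t\le L$,
\begin{equation}
|(F^tz)_i|\le cL^n\mu_i^L\|z\|,\qquad \mu:=\prod_i\mu_i<q/2. \label{box}
\end{equation}
The last inequality is \eqref{rate}.

\subsection{Observer}
The sensor gains are chosen so that two distant trajectories cannot give the same residues for long unless the noise is large.

\begin{Lemma}\label{lem:sensor}
There are $R_1,\tau_0,\epsilon_0>0$ and deterministic $\lambda_j>0$ with the following property. Let $s\ge-1$, $\tau\ge\tau_0$ and $\|\delta_s\|\le R_1$. Suppose that, for $s<l\le s+\tau$,
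\begin{gather*}
\delta_l=F\delta_{l-1}+W'_l,\qquad \|\delta_l\|>R_1,\\
\dist\big(\lambda_l(\Oc\delta_l+V'_l),\,q\Z^{nr}\big)\le1 .
\end{gather*}
Then $\sum_{l=s+1}^{s+\tau}\wt\big((W'_l,V'_l)/2\big)>\epsilon_0\tau$.
\end{Lemma}
\textit{Proof:} See Appendix B.

At frame $j$, the observer considers all noise sequences $\hat\eta_0,\dots,\hat\eta_j$ that reproduce $Y_0,\dots,Y_j$ through \eqref{frame} under the known past inputs. By a fixed rule, it selects one that minimizes the integer $\sum_l\wt(\hat\eta_l)$. The estimate $\chi_j$ is the corresponding state at frame $j$. With $\chi_{-1}=0$, define the error and the innovation by
\begin{equation}
e_j=\chi_j-X_j,\qquad z_j=\chi_j-F\chi_{j-1}-a_{j-1}g_{j-1}. \label{innov}
\end{equation}
For a threshold $\rho\ge1$, put
\begin{gather*}
\len(z)=\big\lceil\beta^{-1}\log\max(1,\|z\|/\rho)\big\rceil,\\
I_j=(j-\len(z_j),j],\\
U=\bigcup_{j\ge0}\Big(I_j\cup(j-\len(e_j),j]\Big).
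\end{gather*}
The controller knows $z_j$ and $I_j$. We have $\|z_j\|\le\rho e^{\beta|I_j|}$, and $I_j$ is empty exactly when $\|z_j\|\le\rho$.

\begin{Lemma}\label{lem:observer}
There is $\rho\ge1$, independent of the noise laws, such that the following holds for every $\varepsilon>0$ and all sufficiently large $\sigma$. Under any causal choice of the $a_j$,
\[
\Pb(S\subset U)\le\varepsilon^{|S|}\quad\text{for every finite }S\subset\Z.
\]
\end{Lemma}
\textit{Proof:} See Appendix C.

\subsection{Layered controller}
Fix $\rho$ from Lemma~\ref{lem:observer}. Layer $0$ rejects bounded inputs by the usual data-rate argument, and leaves some frames unused.

\begin{Lemma}\label{lem:base}
There are an integer $\ell\ge2$, a bounded sequence $g_j$ vanishing on $\ell\Z$, and a causal rule for $a_j\in[-Q,Q]\cap\Z$ such that
\[
Z_j=FZ_{j-1}+a_{j-1}g_{j-1}+d_j,\qquad Z_{-1}=0,
\]
is bounded, uniformly over all inputs with $\sup_j\|d_j\|\le\rho+1$.
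\end{Lemma}
\textit{Proof:} Put $R_0=2(\rho+1)\sum_{t<\ell}\|F^t\|$. Suppose that $t\in\ell\Z$ and $\|Z_t\|\le R_0$, as is true for $t=0$. Round $F^\ell Z_t$ to $(R_0/n)\Z^n$, with error at most $R_0/2$.

By \eqref{box}, the $i$th integer coordinate is $O(\ell^n\mu_i^\ell)$. Write these integers in base $2Q+1$ with digits in $[-Q,Q]$. The total number of digits is at most
\[
\frac{\ell\log\mu}{\log(2Q+1)}+O(\log\ell),
\]
which is at most $\ell-1$ for large $\ell$ because $2Q+1>\mu$.

Assign each digit to its own frame $j\in(t,t+\ell)$. Let $a_j$ be the digit, and choose $g_j$ so that $-F^{t+\ell-1-j}g_j$ is its place-value vector. Unassigned frames have $g_j=0$. The sequence $g_j$ is periodic, and the rounded vector is cancelled at frame $t+\ell$. The new inputs contribute at most $R_0/2$, so $\|Z_{t+\ell}\|\le R_0$. The intermediate states are then bounded as well. \done

Each higher layer collects large innovations over one window and cancels them exactly during the next. To make this possible, it passes small remainders $\vartheta_j$ to layer $0$ as it goes.

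\begin{Lemma}\label{lem:window}
There are $c_1,\nu_0\ge1$ with the following property. Let $\nu\ge\nu_0$ and $N$ be powers of two with $E:=2^{-c_1\nu}N\ge1$. Then there are vectors $\gamma_1,\dots,\gamma_d\in\R^n$, with $d\le c_1N/\nu$ and $\|\gamma_l\|\le e^{c_1N}$, such that the following holds.

Suppose that each of $z_0,\dots,z_{N-1}$ is zero or has norm above $\rho$, and that their intervals satisfy $|\bigcup_jI_j|\le E$. Then
\begin{equation}
\sum_{j=0}^{N-1}F^{N-1-j}(z_j-\vartheta_j)=\sum_{l=1}^db_l\gamma_l \label{exact}
\end{equation}
for some $b_l\in\{-1,0,1\}$ and $\|\vartheta_j\|\le2^{-\nu}$, where $\vartheta_j$ is a function of $z_0,\dots,z_j$. For the zero sequence, all $\vartheta_j$ and $b_l$ vanish.
\end{Lemma}
\textit{Proof:} See Appendix D.

\subsubsection{Parameters}
Take a large power of two $N_1$. For $i\ge1$, let $\nu_i$ be the largest power of two not exceeding $\kappa(\log N_i)/(c_1+6)$, and put
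\[
N_{i+1}=2^{\nu_i}N_i,\qquad E_i=2^{-c_1\nu_i}N_i,\qquad G_i=10^{-i}E_i .
\]
Since $\kappa(s)=o(s)$, we have $\log N_{i+1}\le2\log N_i$ when $N_1$ is large. By \eqref{doubling}, $\kappa\le c\nu_i$ on the real interval $[\log N_i,\log N_{i+1}]$, whose length is $\nu_i\log2$. Therefore
\begin{equation}
\sum_{i\ge1}\frac1{\nu_i}\le c\int_{\log N_1}^\infty\frac{ds}{\kappa(s)^2}. \label{budget}
\end{equation}
As $\Jc(\kappa)<\infty$, we can fix $N_1$ so large that $\nu_1\ge\nu_0$, the sum in \eqref{budget} is at most $1/(4c_1\ell)$, and
\begin{equation}
\psi(N)\ge\sqrt N,\quad 10Ne^{-\sqrt N}\le\log2\qquad(N\ge N_1). \label{largeN}
\end{equation}
The $\nu_i$ are nondecreasing and $\sum1/\nu_i\le1$, so $\nu_i\ge i$. Hence $G_i\ge2^{-(c_1+5)\nu_i}N_{i+1}$. Since $2^{(c_1+6)\nu_i}\le e^{\kappa(\log N_{i+1})}$, we get
\begin{equation}
G_i\ge2^i\psi(N_{i+1})\ge\sqrt{N_{i+1}} . \label{Gi}
\end{equation}
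In particular, $E_i\ge1$ and $E_i\to\infty$.

\subsubsection{Schedule}
Let $P_i$ be the largest power of two not exceeding $\nu_i/(2c_1\ell)$. Then $\sum1/P_i\le1$. We can choose pairwise disjoint residue classes modulo $P_1,P_2,\dots$ successively, because the earlier classes never fill all residues modulo $P_i$. Let $\mathcal S_i$ be $\ell$ times the $i$th class. Layer $i$ owns the frames in $\mathcal S_i$, and layer $0$ owns those outside $\ell\Z$.

An \emph{$i$-window} is an interval $[t,t+N_i)$ with $t\in N_i\Z$. It contains at least $\lfloor2c_1N_i/\nu_i\rfloor\ge c_1N_i/\nu_i$ frames of $\mathcal S_i$. Take the vectors $\gamma_l$ of Lemma~\ref{lem:window} for $(\nu_i,N_i)$. For each $i$-window $[t,t+N_i)$ with $t\ge0$, set
\begin{equation}
g_j=-F^{\,j+2-t-N_i}\gamma_l, \label{gj}
\end{equation}
where $j$ is the $l$th frame of $\mathcal S_i$ in the following $i$-window. Layer $0$ uses the vectors of Lemma~\ref{lem:base}, and $a_j=g_j=0$ in all remaining frames. This fixes every $\Lambda_k$ in advance.

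\subsubsection{Online rule}
If $\|z_j\|\le\rho$, the innovation goes to layer $0$. Otherwise it is offered to layers $1,2,\dots$ in turn. Layer $i$ forms the union of $I_j$ with the intervals of the innovations it has accepted in the current $i$-window. It accepts $z_j$ if this union has at most $E_i$ points. Some layer accepts, because $\bigcup_{l\le j}I_l$ is finite and $E_i\to\infty$.

Let $z^i_j=z_j$ if layer $i$ takes the innovation, and $z_j^i=0$ otherwise. In each $i$-window, layer $i\ge1$ applies Lemma~\ref{lem:window} to the sequence $z^i_j$. This yields remainders $\vartheta^i_j$ and coefficients $b_l$, and the layer uses $a_j=b_l$ in the frames \eqref{gj}. Layer $0$ applies Lemma~\ref{lem:base} to $d_j=z_j^0+\sum_{i\ge1}\vartheta_j^i$, whose norm is at most $\rho+\sum_i2^{-\nu_i}\le\rho+1$.

All these choices are causal functions of the $Y_j$. We have therefore defined a scheme in the sense of Definition~\ref{def:scheme}.

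\section{Stability Analysis}
This section first bounds the state under the proposed scheme. It then shows that the integral condition is necessary for every scheme.

\subsection{Sufficiency of the integral condition}
Call layer $i\ge1$ \emph{active} at frame $j$ if it has accepted an innovation in $(j-2N_i,j]$. Fix $\sigma$ so that Lemma~\ref{lem:observer} holds with $\varepsilon=\min\{e^{-\beta}/2,\,1/(4N_1)\}$.

\begin{Lemma}\label{lem:active}
For all $i\ge1$ and $j\ge0$, layer $i+1$ is active at frame $j$ with probability at most $2e^{-G_i}$.
\end{Lemma}
\textit{Proof:} Put $U_1=U$ and
\[
U_{i+1}=\{l\in U_i:\ |U_i\cap[l-2N_i,l+2N_i]|>E_i\}.
\]
We first show that $I_j\subset U_i$ whenever $z_j$ is offered to layer $i$. This is clear for $i=1$. Suppose that it holds for $i$ and that layer $i$ rejects $z_j$. If $|I_j|>E_i$, every point of $I_j$ has more than $E_i$ points of $I_j$ within distance $2N_i$. Otherwise, the union that caused the rejection has more than $E_i$ points and lies in $U_i\cap(j-2N_i,j]$. In both cases $I_j\subset U_{i+1}$.

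Next put $\theta_i=10^{1-i}$. We claim that, for every finite union $S$ of $i$-windows,
\begin{equation}
\E e^{\theta_i|U_i\cap S|}\le2^{|S|/N_i}. \label{renorm}
\end{equation}
For $i=1$, expand $\prod_{l\in S}(1+(e-1)\mathbf 1[l\in U])$. Lemma~\ref{lem:observer} bounds its mean by $(1+2\varepsilon)^{|S|}\le2^{|S|/N_1}$.

Assume \eqref{renorm} for $i$, and let $S$ be a finite union of $(i+1)$-windows. For an $i$-window $\Wc$, write $n_\Wc=|U_i\cap\Wc|$. If $\Wc$ meets $U_{i+1}$, the largest count among the five $i$-windows centered at $\Wc$ exceeds $E_i/5$ and is at least $n_\Wc$. Thus
\[
|U_{i+1}\cap S|\le5\sum_\Wc n_\Wc\,\mathbf 1[n_\Wc>E_i/5],
\]
where the sum runs over a fixed family of at most $5|S|/N_i$ windows. Since $5\theta_{i+1}=\theta_i/2$ and $\theta_iE_i/10=G_i$,
\[
e^{\theta_{i+1}|U_{i+1}\cap S|}\le\prod_\Wc\big(1+e^{-G_i}e^{\theta_in_\Wc}\big).
\]
Expand the product and apply \eqref{renorm} to each term. The mean is at most
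\[
(1+2e^{-G_i})^{5|S|/N_i}\le\exp(10|S|e^{-G_i})\le2^{|S|/N_{i+1}},
\]
by \eqref{largeN} and \eqref{Gi}. This proves the claim.

Markov's inequality now gives $\Pb(n_\Wc>E_i/5)\le2e^{-2G_i}$, so $\Pb(l\in U_{i+1})\le10e^{-2G_i}$ for every $l$. If layer $i+1$ is active at $j$, then $U_{i+1}$ meets $(j-2N_{i+1},j]$. This has probability at most $20N_{i+1}e^{-2G_i}\le2e^{-G_i}$. \done

\begin{Theorem}\label{thm:suff}
Let Assumption~\ref{as:rate} hold, and let $\kappa$ be regular with $\Jc(\kappa)<\infty$. Then there is a predetermined scheme with modulus $q$ such that
\begin{equation}
\sup_{t\ge0}\E\,\Psi_\kappa(\|x(t)\|)<\infty. \label{moment}
\end{equation}
In particular, $\sup_{t\ge0}\Pb(\|x(t)\|>R)\to0$ as $R\to\infty$.
\end{Theorem}
\textit{Proof:} Use the scheme of Section~\ref{sec:design}. By \eqref{innov} and linearity, $\chi_j=\sum_{i\ge0}Z^i_j$. Here $Z^0$ is the bounded sequence of Lemma~\ref{lem:base}, and for $i\ge1$,
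\[
Z^i_j=FZ^i_{j-1}+\mathbf 1[j-1\in\mathcal S_i]\,a_{j-1}g_{j-1}+z^i_j-\vartheta^i_j,
\]
with $Z^i_{-1}=0$. Only finitely many terms are nonzero at each frame.

By \eqref{exact} and \eqref{gj}, the contribution of the $i$-window $[t,t+N_i)$ to $Z^i_j$ is cancelled exactly for all $j\ge t+2N_i$. An inactive layer therefore has zero state and applies no input.

The state and the input of an active layer $i$ are sums of $O(N_i)$ terms. Each term is a power $F^t$, with $0\le t\le2N_i$, applied to a remainder, to a vector $\pm\gamma_l$, or to an innovation of norm at most $\rho e^{\beta E_i}$. Consequently, if no layer above $i\ge1$ is active at frame $j$, then
\[
\Xi_j:=\|\chi_j\|+\|a_jg_j\|\le e^{cN_i}.
\]
Fix any constant $c'$. By Lemma~\ref{lem:active} and \eqref{doubling},
\[
\E\Psi_\kappa(c'\Xi_j)\le e^{c\psi(N_1)}+2\sum_{i\ge1}e^{c\psi(N_{i+1})-G_i}.
\]
The right side does not depend on $j$, and it is finite by \eqref{Gi}.

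Lemma~\ref{lem:observer} also gives $\Pb(\len(e_j)\ge k)\le\varepsilon^k$. Hence $\E\|e_j\|\le\rho\sum_{k\ge0}(\varepsilon e^\beta)^k\le2\rho$.

Finally, let $t$ lie in frame $j$. The inputs in this frame have norm $O(\|a_jg_j\|)$. In the original units and coordinates,
\[
\|x(t)\|\le c\,\Xi_j+c\|e_j\|+\|\omega(t)\|,
\]
where $\omega(t)$ is the response to the process noise since the start of the frame. It is centered Gaussian with bounded covariance. Now \eqref{moment} follows from $\Psi_\kappa(s_1+s_2+s_3)\le\sum_i\Psi_\kappa(3s_i)$ and $\Psi_\kappa(R)\le\max(R,e)$. Markov's inequality gives the last statement. \done

\subsection{Necessity of the integral condition}
The converse allows perfect state measurements and randomization. Let $\mathcal F_0$ be a $\sigma$-field that is independent of $(w_k)$ and for which $x(0)$ is measurable. It may contain all measurement noise and all randomness of the controller. Let $\mathcal F_k$ be generated by $\mathcal F_0$ and $w_0,\dots,w_{k-1}$.

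\begin{Theorem}\label{thm:nec}
Let Assumption~\ref{as:unstable} hold, and let $\kappa$ be regular with $\Jc(\kappa)=\infty$. Let $\mathcal U_k\subset\R^m$ be deterministic sets with $\sup_k|\mathcal U_k|<\infty$. If each $u_k$ is $\mathcal F_k$-measurable and takes values in $\mathcal U_k$, then almost surely
\[
\lim_{T\to\infty}\frac1T\sum_{k=0}^{T-1}\Psi_\kappa(\|x_k\|)=\infty .
\]
\end{Theorem}

For the proof, project \eqref{disc} onto the unstable mode. With $\xi_k=\zeta^\top x_k$,
\begin{equation}
\xi_{k+1}=\alpha\xi_k+\upsilon_k+\zeta^\top w_k,\qquad \upsilon_k\in\mathcal V_k:=\zeta^\top B_d\,\mathcal U_k, \label{mode}
\end{equation}
where $|\alpha|>1$ and $|\xi_k|\le\|x_k\|$. Fix an integer $b\ge2$ with $|\alpha|^b\ge6$. For a time interval $\Wc$ and integers $i<j$, define
\[
D_\Wc(i,j)=\big|\{(k,\upsilon):k\in\Wc,\ \upsilon\in\mathcal V_k,\ e^i<|\upsilon|\le e^j\}\big| .
\]

\begin{Lemma}\label{lem:count}
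For each integer $J_0\ge1$ there is $c_0>J_0$ with the following property. Let $J\ge c_0$ and $1\le K\le2^J$ be integers. Put $N=JK$ and $\Wc=[t,t+2bN)$, where $t\ge0$. If the inequality
\begin{equation}
N\le2D_\Wc(J_0,J)+\log_2(K+1)\,D_\Wc(J,2N) \label{count}
\end{equation}
fails, then the event $\mathcal E_\Wc=\{\max_{k\in\Wc}|\xi_k|>e^N\}$ satisfies $\Pb(\mathcal E_\Wc\mid\mathcal F_t)\ge e^{-c_0J}$.
\end{Lemma}
\textit{Proof:} Choose $f$ in the range of the covariance of $w_k$ with
\[
|\zeta^\top f|=\Delta:=10\Big(1+\frac{e^{J_0}+1}{|\alpha|-1}\Big).
\]
Condition on $\mathcal F_t$, so that the trajectory on $\Wc$ is a causal function of $w=(w_k)_{k\in\Wc}$. Put $s_p=t+pbJ$ for $0\le p<K$. For a word $\iota\in\{0,1\}^J$, let $w^{p,\iota}$ be obtained from $w$ by adding the pulse $\iota_jf$ at time $s_p+jb$, for $0\le j<J$.

Suppose that some $w$ satisfies $|\zeta^\top w_k|\le e^N$ on $\Wc$, and that none of the $K2^J$ sequences $w^{p,\iota}$ produces $\mathcal E_\Wc$. Steps 1 and 2 show that \eqref{count} then holds.

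\emph{Step 1: one burst.} Put $t^*=t+2bN-1$. If $c_0$ is large, \eqref{mode} gives $|\upsilon_k|\le e^{2N}$ for $t\le k<t^*$ on all these trajectories. Call an input small, medium or large according as its modulus lies in $[0,e^{J_0}]$, $(e^{J_0},e^J]$ or $(e^J,e^{2N}]$. The medium part of an input is the input itself if it is medium, and zero otherwise. The other parts are defined likewise.

Let $d_p=D_{[s_p,s_p+2bJ)}(J_0,J)$. On this interval, the sequence of medium parts takes at most $2^{d_p}$ values. Hence it is the same for all words in some set $\mathcal B_p$ with $|\mathcal B_p|\ge2^{J-d_p}$. Each time lies in at most two of these intervals, so $\sum_pd_p\le2D_\Wc(J_0,J)$. On the trajectory driven by $w^{p,\iota}$, define
\[
\Gamma_p(\iota)=\sum_{t\le k<t^*}\alpha^{-k}\upsilon_k\,\mathbf 1[\upsilon_k\text{ is large}].
\]

Take distinct $\iota,\iota'\in\mathcal B_p$, and let $s$ be the first time at which their pulses differ. By causality, the two trajectories have the same inputs up to and including time $s$. Subtract the two copies of \eqref{mode}, multiply by $\alpha^{s-k}$, and sum over $s\le k<t^*$. The terms are bounded as follows.
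\begin{itemize}
\item The pulses contribute a modulus between $4\Delta/5$ and $6\Delta/5$, since $\sum_{j\ge1}6^{-j}=1/5$.
\item The small parts contribute at most $2e^{J_0}/(|\alpha|-1)$.
\item The medium parts differ only at times $k>s+bJ$, and contribute at most $2/(|\alpha|-1)$.
\item The terminal term $\alpha^{s+1-t^*}(\xi_{t^*}-\xi'_{t^*})$ has modulus at most $2$, since $t^*-s-1\ge bN$.
\end{itemize}
The last three bounds add up to $\Delta/5$. Therefore
\begin{equation}
\tfrac35\Delta\le|\alpha|^s\,|\Gamma_p(\iota)-\Gamma_p(\iota')|\le\tfrac75\Delta . \label{sep}
\end{equation}

\emph{Step 2: sums of bursts.} The sums $\sum_p\Gamma_p(\iota^p)$, with $\iota^p\in\mathcal B_p$, are all distinct. Indeed, compare two tuples. Let $p$ be the first index at which they differ, with first differing pulse at time $s$. The pulses of a later burst $p'$ occur at times at least $s+b(p'-p)$. By \eqref{sep}, the two sums differ by at least $(\frac35-\frac7{25})\Delta|\alpha|^{-s}>0$.

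On the other hand, each sum is a combination of the $D_\Wc(J,2N)$ predetermined numbers $\alpha^{-k}\upsilon$ with $\upsilon\in\mathcal V_k$ large. The coefficients lie in $\{0,\dots,K\}$. Thus
\[
2^{N-2D_\Wc(J_0,J)}\le\prod_p|\mathcal B_p|\le(K+1)^{D_\Wc(J,2N)},
\]
which is \eqref{count}.

\emph{Step 3: change of measure.} Suppose that \eqref{count} fails. For large $c_0$, the bound $|\zeta^\top w_k|\le e^N$ holds on $\Wc$ with probability at least $1/2$. Whenever it holds, some $w^{p,\iota}$ produces $\mathcal E_\Wc$.

The law of $w^{p,\iota}$ has a density with respect to the law of $w$. Its second moment is at most $e^{cJ}$, where $c=f^\top\operatorname{Cov}(w_k)^\dagger f$. The union bound and the Cauchy--Schwarz inequality give
\[
\tfrac12\le K2^Je^{cJ/2}\,\Pb(\mathcal E_\Wc\mid\mathcal F_t)^{1/2}.
\]
As $K\le2^J$, the lemma follows after enlarging $c_0$. \done

\textit{Proof of Theorem~\ref{thm:nec}:} For each $J_0$, take $c_0$ from Lemma~\ref{lem:count}, and put
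\[
N=2^i,\quad k_i=\big\lceil\log_2(2c_0e^{\kappa(\log N)})\big\rceil,\quad K=2^{k_i},\quad J=\frac NK .
\]
The integers $k_i\ge1$ are nondecreasing and lie within constant factors of $\kappa(i)$. In particular $k_i=o(i)$, so Lemma~\ref{lem:count} applies for all large $i$. Moreover, $c_0J\le\psi(N)/2$.

Partition time into windows $\Wc=[t,t+2bN)$. The variables $\mathbf 1[\mathcal E_\Wc]-\Pb(\mathcal E_\Wc\mid\mathcal F_t)$ are bounded martingale differences. Almost surely, their averages tend to zero for all of the countably many pairs $(J_0,i)$. Fix such an outcome. Suppose that $\sum_{k<T}\Psi_\kappa(\|x_k\|)\le\bar cT$ for some $\bar c$ along a sequence $T\to\infty$.

Pass to a subsequence along which all limits
\[
\bar D(l,l')=\lim T^{-1}D_{[0,T)}(l,l')
\]
exist. They are additive over adjacent ranges and bounded by $\sup_k|\mathcal U_k|$. We can therefore fix $J_0$ such that $\bar D(J_0,J)\le1/(16b)$ for all $J>J_0$.

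At most $\bar cTe^{-\psi(N)}$ windows in $[0,T)$ have $\mathcal E_\Wc$. By Lemma~\ref{lem:count} and the martingale limit, at most $\bar cTe^{-\psi(N)/2}+o(T)$ windows violate \eqref{count}. Since $\psi(N)=N^{1-o(1)}$, for each large $i$ at least $T/(4bN)-o(T)$ windows satisfy it. Summing \eqref{count} over these windows gives
\[
\frac1{4b}\le2\bar D(J_0,J)+2k_i\bar D(J,2N).
\]
With $\bar d_l=\bar D(2^l,2^{l+1})$, we obtain for all large $i$
\[
\frac1{16b\,k_i^2}\le\frac1{k_i}\sum_{l=i-k_i}^{i}\bar d_l .
\]

Sum this over large $i$, for which $k_i\le i/2$. A given $l$ occurs only when $l\le i\le l+k_{2l}$. Its total coefficient is thus at most $(k_{2l}+1)/k_l$, which is bounded by \eqref{doubling}. As $\sum_l\bar d_l<\infty$, we get $\sum_ik_i^{-2}<\infty$. This contradicts $\Jc(\kappa)=\infty$. \done

\subsection{The exact criterion}
\begin{Theorem}\label{thm:main}
Let Assumptions~\ref{as:rate} and~\ref{as:unstable} hold, and let $\kappa$ be regular. The following statements are equivalent.
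\begin{itemize}
\item[1)] $\int_1^\infty\kappa(s)^{-2}ds<\infty$.
\item[2)] Some predetermined scheme with modulus $q$ achieves $\sup_{t\ge0}\E\Psi_\kappa(\|x(t)\|)<\infty$.
\item[3)] Some predetermined scheme with modulus $q$ achieves $\sup_{t\ge0}\Pb(\|x(t)\|>R)=O(1/\Psi_\kappa(R))$ as $R\to\infty$.
\end{itemize}
\end{Theorem}
\textit{Proof:} Theorem~\ref{thm:suff} shows that 1) implies 2), and Markov's inequality shows that 2) implies 3). Assume 3). Then $\Pb(\Psi_\kappa(\|x_k\|)>s)\le c/s$ uniformly in $k$, so $\E\Psi_\kappa(\|x_k\|)^{1/2}$ is bounded. Now $\Psi_\kappa^{1/2}=\Psi_{\kappa+\log2}$, and the inputs lie in the sets $\Z_q^m/\Lambda_k$ of size $q^m$. Theorem~\ref{thm:nec} and Fatou's lemma give $\Jc(\kappa+\log2)<\infty$. Since $\kappa\ge\kappa(0)>0$, statement 1) follows. \done

\begin{Remark}
Once \eqref{rate} holds, a larger modulus or faster periodic sampling does not change the class of attainable regular tails. By Theorem~\ref{thm:nec}, neither does a logarithmic or floating-point input format of fixed word length. Signal-dependent gains do change it, since they attain polynomial moments \cite{yuksel,johnston,kostina}.
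\end{Remark}

\section{Evaluation}
We evaluate the criteria analytically. The windows in our construction are too long for a meaningful simulation.

Consider the linearized inverted pendulum
\[
A=\begin{bmatrix}0&1\\9&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad C=\begin{bmatrix}1&0\end{bmatrix},
\]
with white Gaussian torque noise. Its eigenvalues are $\pm3$, so the sampled plant is controllable and observable for every $h>0$. The unstable left eigenvector is proportional to $(3,1)$, so Assumption~\ref{as:unstable} holds. Condition \eqref{rate} reads $q>2e^{12h}$; see Table~\ref{tab:q}.

\begin{table}[h]
\caption{Smallest modulus satisfying \eqref{rate} for the pendulum.}\label{tab:q}
\centering
\begin{tabular}{c|ccccc}\hline\hline
$h$&$0.01$&$0.03$&$0.05$&$0.1$&$0.5$\\\hline
$q$&$3$&$3$&$4$&$7$&$807$\\\hline\hline
\end{tabular}
\end{table}

Table~\ref{tab:k} applies Theorem~\ref{thm:main}, and is the same for every column of Table~\ref{tab:q}. Each nonconstant function is made regular by replacing it with a tangent line on an initial interval.

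\begin{table}[h]
\caption{Attainability of the tail $R^{-\exp(-\kappa(\log\log R))}$.}\label{tab:k}
\centering
\begin{tabular}{l|l}\hline\hline
$\kappa(s)$ for large $s$&Attainable\\\hline
constant (power-law tail)&no\\
$s^\gamma$, $0<\gamma<1$&if and only if $\gamma>1/2$\\
$\sqrt s\,(\log s)^\gamma$, $\gamma\ge0$&if and only if $\gamma>1/2$\\\hline\hline
\end{tabular}
\end{table}

For instance, take $h=0.03$, $q=3$, and $\kappa(s)=s^{2/3}$ for large $s$. The actuator applies only $0$ or $\pm1/\Lambda_k$. Since $\psi(N)=N^{1-o(1)}$, a single scheme keeps $\E\exp\big((\log(1+\|x(t)\|))^\theta\big)$ bounded for every $\theta\in(0,1)$. No predetermined scheme does so for $\theta=1$.

The DC motor of \cite{nguyen} has no eigenvalue with positive real part, so Theorem~\ref{thm:nec} does not apply to it.

\section{Conclusions}
Under a modulus condition, predetermined quantization gains keep a controllable and observable sampled plant bounded in probability in Gaussian noise. When the noise excites an unstable mode, one integral test decides which regular tail bounds are attainable. We have not found the least sufficient modulus. It also remains open whether the same tails can be attained with bounded computation per step, or by a controller that is linear over $\Z_q$.

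\section*{Appendix}

\subsection{Proof of Lemma~\ref{lem:sparse}}
\emph{Step 1: one nonzero entry.} Put $k=4p$, $K=2^{k-1}$ and $t=\lfloor2\sqrt k\rfloor$. By Chebyshev's inequality, there is a family $\mathcal A$ of $K$ sets $S\subset\{1,\dots,k\}$ with $\big||S|-k/2\big|\le\sqrt k$. For $x\in\mathbb F_2^k$, write $\phi_S(x)=(-1)^{\sum_{i\in S}x_i}$.

Fix $S\in\mathcal A$, and take the span of $k'=\lceil t\log_2(k+1)\rceil$ independent uniform vectors of $\mathbb F_2^S$. For a nonempty $T\subset S$, the character $\phi_T$ is trivial on this span with probability $2^{-k'}$. Fewer than $(k+1)^t$ such sets have $|T|\le t$. Hence there is a subspace $L_S\subset\mathbb F_2^S$, of dimension at most $k'$, on which none of these characters is trivial. Each of them sums to zero on every coset of $L_S$. For large $p$, the number of cosets is at least $2^{k/2-\sqrt k-k'}\ge2^p$.

Define a $K\times2K$ matrix with entries in $[-1,1]$ by
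\[
M^0_{S,x}=\frac{\phi_S(x)}{2^{k-|S|}|L_S|},\qquad S\in\mathcal A,\quad x\in\mathbb F_2^k .
\]
Given $S$ and an integer $0\le a\le2^p$, let $\Omega$ be a union of $a$ cosets of $L_S$. Put $b_x=\phi_S(x)\mathbf 1[x|_S\in\Omega]$. For $S'\in\mathcal A$,
\[
\sum_x\phi_{S'}(x)b_x=\sum_x\phi_{S\triangle S'}(x)\,\mathbf 1[x|_S\in\Omega].
\]
If $S'\not\subset S$, this vanishes on summing over a coordinate in $S'\setminus S$. If $S'\subsetneq S$, it vanishes because $1\le|S\setminus S'|\le t$. If $S'=S$, it equals $2^{k-|S|}|L_S|a$. So $M^0b$ has entry $a$ at $S$ and zeros elsewhere. The vector $-b$ gives $-a$.

\emph{Step 2: sparse vectors.} If $P<2^{9p}$, only $D=0$ is allowed and there is nothing to prove. Otherwise, increase $P$ by a factor of at most two so that $G=P/K$ is an integer. The extra rows are deleted at the end.

Take three independent uniform partitions of $\{1,\dots,P\}$ into $G$ labelled groups of size $K$. Let $1\le s\le2^{-9p}P$. The probability that some $s$ indices together meet fewer than $s$ of the $3G$ groups is at most
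\[
\binom Ps\binom{3G}s\Big(\frac sG\Big)^{3s}\le\Big(\frac{3e^2K^2s}P\Big)^s\le3^{-s}
\]
for $p\ge5$. These bounds sum to at most $1/2$, so we can fix partitions for which no such set exists. By Hall's theorem, any set of at most $2^{-9p}P$ indices can be matched to distinct groups containing them.

Give each group its own $2K$ columns, equal to $M^0$ on the rows of the group and zero elsewhere. This makes $6P$ columns, at most $12$ times the original $P$. Match the support of $D$ to distinct groups, and produce each nonzero entry in its group by Step 1. \done

\subsection{Proof of Lemma~\ref{lem:sensor}}
By \eqref{box}, we can fix $\gamma\in(0,1)$ with $\varpi:=(2+3\gamma)/q<1/\mu$. Let $L\ge3$ be a large integer and put $\epsilon_0=L^{-2}$. In this proof $c$ does not depend on $L$ or $R_1$.

\emph{Step 1: templates.} Consider a counterexample on $I=(s,s+\tau]$ with $\tau\ge L$, and put $P=\lfloor\tau/L\rfloor$. For $0\le i<P$, let $k_i$ be the sum of $\wt((W'_l,V'_l)/2)$ over the block $(s+iL,s+(i+1)L]$, and let $p_i=\lfloor\delta_{s+iL}\rceil$. Call $(k_i,p_i)_{i<P}$ its template.

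We have $\sum k_i\le\epsilon_0\tau\le2P/L$, so there are at most $4^P$ sequences $(k_i)$. There are at most $(2R_1+2)^n$ choices of the first point. By \eqref{box}, coordinate $j$ of $p_{i+1}-F^Lp_i$ has modulus at most $cL^{n+1}\mu_j^Le^{k_i}$. Hence all templates belong to a list that does not depend on the gains and has size at most
\[
(2R_1+2)^n\big(cL^{n(n+1)}\mu^L\big)^P .
\]
Fix $L$ so that, with this $c$, we have $cL^{n(n+1)}\mu^L\varpi^{L-2}\le e^{-1}$.

\emph{Step 2: random gains.} Call $l$ clean if it lies in a block with $k_i=0$. At least $(L-2)P$ indices are clean. For such $l$, the vector $\delta'_l=F^{l-s-iL}p_i$ is determined by the template. It satisfies
\[
\|\delta_l-\delta'_l\|\le c_L,\qquad \|\Oc\delta_l+V'_l-\Oc\delta'_l\|_\infty\le c_L,
\]
where $c_L$ does not depend on $R_1$. Choose $\lambda>0$ with $2\lambda c_L<\gamma$. Since $\Oc$ is injective, we can then choose $R_1$ so that $\|z\|>R_1-c_L$ implies $\lambda\|\Oc z\|_\infty\ge4q/\gamma$. If all gains lie in $[\lambda,2\lambda]$, every clean index satisfies
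\begin{equation}
\lambda\|\Oc\delta'_l\|_\infty\ge\frac{4q}\gamma,\qquad \dist(\lambda_l\Oc\delta'_l,q\Z^{nr})<1+\gamma . \label{ghost}
\end{equation}

Let $\mathcal B_I$ be the set of gain sequences for which some template in the list satisfies \eqref{ghost} at all its clean indices. This set is open and depends only on the gains in $I$.

Draw the $\lambda_l$ independently and uniformly from $[\lambda,2\lambda]$. Suppose that the first inequality in \eqref{ghost} holds. Then one coordinate of $\lambda_l\Oc\delta'_l$ is uniform on an interval of length at least $4q/\gamma$. The second inequality therefore has probability at most $(2+2\gamma)(1/q+\gamma/(4q))\le\varpi$. With $\theta=1/(4L)$ and $\tau_0$ large,
\[
\Pb(\mathcal B_I)\le(2R_1+2)^ne^{-P}\le e^{-2\theta|I|}\qquad(|I|\ge\tau_0).
\]

\emph{Step 3: deterministic gains.} We use the Lov\'asz local lemma \cite[Lemma~5.1.1]{alon} in the following form. Consider finitely many events $\mathcal B_I$, each determined by the independent variables indexed by $I$. Suppose that there are $x_I\in[0,1)$ with $\Pb(\mathcal B_I)\le x_I\prod_{I'}(1-x_{I'})$, where $I'\ne I$ ranges over the sets that meet $I$. Then, with positive probability, none of the events occurs.

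Take $x_I=e^{-\theta|I|}$. At most $t|I|$ intervals of length $t$ meet $I$. For large $\tau_0$, the product is therefore at least
\[
\exp\Big(-2|I|\sum_{t\ge\tau_0}te^{-\theta t}\Big)\ge e^{-\theta|I|}.
\]
So every finite family of the $\mathcal B_I$ with $|I|\ge\tau_0$ can be avoided. Their complements are closed in the compact space $[\lambda,2\lambda]^{\mathbb N}$. Hence one gain sequence avoids them all, and it admits no counterexample. \done

\subsection{Proof of Lemma~\ref{lem:observer}}
Fix $j$. For $-1\le l\le j$, let $\delta_l$ be the state at frame $l$ of the explanation selected at frame $j$, minus $X_l$. Thus $\delta_{-1}=0$ and $\delta_j=e_j$. Let $s\le j$ be the last index with $\|\delta_s\|\le R_1$, and put $T_j=(s,j]$. We claim that
\begin{equation}
|T_j|\le c(1+\Sigma(T_j)),\qquad \|e_j\|\le e^{c(1+\Sigma(T_j))}. \label{suffix}
\end{equation}

This is clear if $s=j$. Otherwise, form another explanation. Keep $\hat\eta_l$ for $l\le s$, use $(W_{s+1}-F\delta_s,V_{s+1})$ at frame $s+1$, and use the true noise afterwards. Its states equal the true ones from frame $s+1$ on, so it reproduces all measurements. Minimality gives
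\[
\sum_{l\in T_j}\wt(\hat\eta_l)\le\Sigma(T_j)+c .
\]
Put $(W'_l,V'_l)=\hat\eta_l-\eta_l$. Since $\wt((\hat\eta-\eta)/2)\le\wt(\hat\eta)+\wt(\eta)$,
\[
\sum_{l\in T_j}\wt\big((W'_l,V'_l)/2\big)\le2\Sigma(T_j)+c .
\]
The selected and the true trajectories give the same residues, so the distance condition of Lemma~\ref{lem:sensor} holds. Hence either $|T_j|<\tau_0$ or $\epsilon_0|T_j|<2\Sigma(T_j)+c$. This proves the first part of \eqref{suffix}. The second follows by iterating $\delta_l=F\delta_{l-1}+W'_l$ over $T_j$, with $\|W'_l\|\le2e^{2\Sigma(T_j)+c}$.

Next, $z_j=W_j+e_j-Fe_{j-1}$. With $T_{-1}$ empty, the set $T=T_j\cup T_{j-1}\cup\{j\}$ is an interval ending at $j$. By \eqref{suffix}, there is a fixed $c_2$ such that
\[
|T|\le c_2(1+\Sigma(T)),\qquad \max(\|z_j\|,\|e_j\|)\le e^{c_2(1+\Sigma(T))}.
\]
Set $\rho=e^{c_2}$. Then $\len(z_j)$ and $\len(e_j)$ are at most $\lceil c_2\Sigma(T)/\beta\rceil$. If either is positive, then $\Sigma(T)\ge1$, and the longest of $T$, $I_j$ and $(j-\len(e_j),j]$ has length at most $\Sigma(T)/\epsilon_1$ for a fixed $\epsilon_1>0$. So every point of $U$ lies in a \emph{heavy} interval, meaning a finite interval $I$ with $\Sigma(I)\ge\epsilon_1|I|$.

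Suppose that $S\subset U$, and choose a heavy interval through each point of $S$. Repeatedly keep a longest remaining interval and discard those that meet it. This gives a disjoint subfamily whose union $G$ satisfies $|G|\ge|S|/3$ and $\Sigma(G)\ge\epsilon_1|G|$.

Let $0<\varrho<1$, and choose $\theta$ with $2e^{-\theta\epsilon_1}=\varrho^2$. For large $\sigma$ and any fixed $G$ with $|G|\ge|S|/3$, inequality \eqref{mgf} gives
\[
\Pb\big(\Sigma(G)\ge\epsilon_1|G|\big)\le\varrho^{2|G|}\le\varrho^{|S|/3}\varrho^{|G|}.
\]
A subfamily is specified by assigning to each point of $S$ either nothing or an interval through it. There are $t$ intervals of length $t$ through a point. Hence
\[
\Pb(S\subset U)\le\Big[\varrho^{1/3}\Big(1+\sum_{t\ge1}t\varrho^t\Big)\Big]^{|S|},
\]
which is at most $\varepsilon^{|S|}$ for small $\varrho$. \done

\subsection{Proof of Lemma~\ref{lem:window}}
Put $\varsigma=2^{-\nu}/n$. Each coordinate of each $\vartheta_j$ will be zero or an error of rounding to $\varsigma\Z$, so $\|\vartheta_j\|\le2^{-\nu}$. We treat the two blocks of $F$ separately. In each case $z_j$ denotes the relevant component, while $I_j$ keeps its meaning. Thus $\|z_j\|\le\rho e^{\beta|I_j|}$, and $z_j=0$ if $I_j$ is empty.

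\emph{The block $F_c$.} By \eqref{split}, $\sum_jF_c^{N-1-j}z_j$ has norm at most $cN^{n+1}e^{\beta E}$. Round its coordinates to $\varsigma\Z$. Let $\vartheta_{N-1}$ be the rounding error, and let the other remainders be zero. Signed binary expansion represents the rounded vector with ternary coefficients and $O(\log N+E+\nu)$ fixed vectors of norm $e^{O(N)}$. This number is $O(N/\nu)$, since $E\le2^{-\nu}N$ and $\nu\le\log_2N$.

\emph{The block $F_u$.} Let $n_u$ be its dimension, $\Phi=F_u^\nu$ and $P=N/\nu$. Segment $l$ is the interval $[l\nu,(l+1)\nu)$. Put
\[
\bar z_l=\sum_{j=l\nu}^{(l+1)\nu-1}F_u^{(l+1)\nu-1-j}z_j .
\]
Remainders will be nonzero only at the last frame of a segment, and we denote them by $\bar\vartheta_l$. For $l<0$, set $\bar z_l=\bar\vartheta_l=0$. A segment is \emph{marked} once it meets an interval $I_j$ that has been revealed. At most $E$ segments are ever marked, and their indices lie in $[-P,P)$.

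If segment $p$ contains no $j$ with $I_j$ nonempty, set $\bar\vartheta_p=0$. Otherwise, at the end of that segment, let $s,\dots,p$ be the maximal run of currently marked segments ending at $p$. Define
\[
f_s=\sum_{l=s}^p\Phi^{s-l}\bar z_l-\sum_{l=s}^{p-1}\Phi^{s-l}\bar\vartheta_l
\]
and, for $s\le l\le p$,
\[
D_l=\lfloor f_l/\varsigma\rceil,\qquad f_{l+1}=\Phi(f_l-\varsigma D_l).
\]
Set $\bar\vartheta_p=f_p-\varsigma D_p$. Earlier digits of the run are overwritten, but earlier remainders are unchanged, so the rule is causal. Telescoping gives
\begin{equation}
\sum_{l=s}^p\Phi^{-l}(\bar z_l-\bar\vartheta_l)=\varsigma\sum_{l=s}^p\Phi^{-l}D_l . \label{run}
\end{equation}

We next bound the digits. If $j$ belongs to the run, then $I_j$ lies in the run, so $|I_j|\le t:=j-s\nu+1$. The contribution of $z_j$ to $f_s$ is $\Phi F_u^{-t}z_j$, whose norm is at most $\rho\|\Phi\|e^{-\beta t}$ by \eqref{split}. The remainders contribute at most $\sum_{l\ge0}e^{-2\beta l}$. Hence $\|f_s\|\le c\|\Phi\|$, and $\|f_l\|\le\|\Phi\|$ for $l>s$. It follows that $\|D_l\|_\infty\le2^{c_3\nu}$ for a fixed integer $c_3\ge1$.

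Now consider a maximal run $s,\dots,p$ at the end of the window. Every interval $I_j$ that meets the run is contained in it, together with its right endpoint $j$. So segment $p$ contains such an endpoint, and the run was already complete at the end of that segment. Thus \eqref{run} holds for its final digits. Outside the runs, $\bar z_l=\bar\vartheta_l=0$, and we set $D_l=0$. Summing over the runs yields
\[
\sum_{j=0}^{N-1}F_u^{N-1-j}(z_j-\vartheta_j)=\varsigma\sum_{l=-P}^{P-1}\Phi^{P-1-l}D_l=:\mathcal TD ,
\]
where $\mathcal T$ is a fixed matrix and $D\in\Z^{2Pn_u}$ stacks the digits.

The vector $D$ has at most $n_uE$ nonzero entries. If $c_1\ge9c_3+1$, then $n_uE\le2^{-9c_3\nu}\cdot2Pn_u$. For $\nu\ge p_0$, Lemma~\ref{lem:sparse} with exponent $c_3\nu$ gives $D=Mb$, where $b$ is ternary and $M$ is a fixed matrix with at most $24nN/\nu$ columns. Take $b=0$ when $D=0$. The columns of $\mathcal TM$ have norm at most $2nP\|F_u\|^{2N}$.

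These columns, together with the vectors for $F_c$, are the required $\gamma_l$. None of the implied constants depends on $c_1$, so all stated bounds hold once $c_1$ is large. \done

\end{document}
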